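\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tM}{\widetilde M}
\newcommand{\tg}{\tilde g}
\newcommand{\vol}{\mathrm{vol}}

\begin{document}

\title[Graph Laplacian asymptotics through small balls]{Graph Laplacian asymptotics at an isolated singularity:\\ a short proof through small balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give one short proof of Pal's small-bandwidth expansions of the graph Laplacian at an isolated singularity $x$ of a Riemannian manifold. It covers removable and angularly conformal singularities, with the intrinsic or the extrinsic kernel. Up to a thin shell, every small ball around $x$ is a dilate of one fixed set, and the Gaussian kernel is an average of indicator functions of balls. The expansions therefore follow by scaling, without truncating or expanding the kernel. The proof also shows that the hypothesis on the distance function in the intrinsic theorem always holds, and it removes a factor $1+o(1)$ from the extrinsic theorem.
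\end{abstract}

\maketitle

\section{Introduction}

\subsection{The graph Laplacian and its small-bandwidth limit}

Let $\tM$ be a smooth manifold of dimension $d\ge2$, let $x\in\tM$, and let $g$ be a Riemannian metric on $M:=\tM\setminus\{x\}$. Throughout, the test function $f$ and the density $p$ satisfy the assumptions used in \citet{Pal} and \citet{PT}:
\begin{equation}\label{eq:fp}
f\in\cC^3(\tM),\qquad p\in\cC^2(\tM),\qquad p,\ fp\in L^1(M,\vol_g).
\end{equation}

\paragraph{\textbf{Intrinsic and extrinsic operators.}}
The (continuous, unnormalized) \emph{graph Laplacian} at $x$ with bandwidth $t>0$ is
\begin{equation}\label{eq:GL}
L_tf(x):=\frac1{t^{d/2+1}}\int_M e^{-\rho(y)^2/t}\bigl(f(x)-f(y)\bigr)p(y)\,d\vol_g(y).
\end{equation}
It is called \emph{intrinsic} when $\rho(y)=d_g(x,y)$, and \emph{extrinsic} when $\rho(y)=|\iota(y)-\iota(x)|$ for an embedding $\iota:\tM\to\R^D$.

\smallskip
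\paragraph{\textbf{Smooth points, boundaries and kinks.}}
At a smooth interior point, $L_t$ tends to a weighted Laplace--Beltrami operator as $t\downarrow0$; see \citet{CL}, \citet{HAL} and \citet{BN}. At boundary points a term of order $t^{-1/2}$ appears. It was computed by \citet{BQWZ}, and by \citet{PT} for the larger class of manifolds with kinks.

\subsection{Singularities considered: two regimes, one normal form}

\citet{Pal} studies \eqref{eq:GL} at isolated singularities of two kinds.

\smallskip
\noindent\textbf{Regime A (removable singularities).} The metric $g$ extends across $x$ as a $\cC^2$ Riemannian metric; see Remark \ref{rmk:SY}.

\smallskip
\noindent\textbf{Regime B (locally angularly conformal metrics).} There is a smooth metric $\tg$ on $\tM$ such that $g=e^{\Psi_1(\Theta)}\tg$ at the points $\exp^{\tg}_x(r\Theta)$, $0<r<R$, of a punctured normal ball. Here $\Theta$ ranges over the unit sphere of $T_x\tM$, and $\Psi_1$ is of class $\cC^2$.

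\smallskip
We treat both through the following normal form. Write $B_r$ for the open ball of radius $r$ about $0$ in $\R^d$, $S$ for the unit sphere, and $\sigma$ for its surface measure.

\begin{definition}[\textbf{conical chart}]\label{def:chart}
A chart $v$ of $\tM$ centered at $x$ is \emph{conical} if
\[
g=a^2\,\tg\quad\text{away from }x,\qquad \tg_{ij}(v)=\delta_{ij}+O(|v|^2),
\]
where $a:\R^d\setminus\{0\}\to(0,\infty)$ is continuous and $a(\lambda v)=a(v)$ for all $\lambda>0$.
\end{definition}

\subsection{Main results}

We identify points near $x$ with their coordinates, and take derivatives of $f$ and $p$ in the chart. Put $c_k:=\frac12\Gamma\bigl(\frac{k+1}2\bigr)$ and
\[
\Phi(v):=\tfrac12\,p(x)\,\nabla^2f(x)(v,v)+\langle\nabla p(x),v\rangle\langle\nabla f(x),v\rangle .
\]

\begin{theorem}[\textbf{Expansion of the graph Laplacian in a conical chart}]\label{thm:main}
Assume \eqref{eq:fp}, and let a conical chart at $x$ be given. Let $\rho$ be as in one of the following cases.

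\noindent\textbf{Case I:} $\rho=d_g(x,\cdot)$.

\noindent\textbf{Case II:} $\rho=|\iota(\cdot)-\iota(x)|$, where $\iota:\tM\to\R^D$ is a $\cC^2$ embedding that induces $\tg$ near $x$.

\noindent Then there is a continuous function $L:S\to(0,\infty)$ such that
\begin{equation}\label{eq:dist}
\rho(r\Theta)=L(\Theta)\,r+O(r^3)\qquad\text{as }r\downarrow0,\text{ uniformly in }\Theta\in S.
\end{equation}
We have $L\equiv1$ in Case II, and also in Case I if $a\equiv1$. Moreover, as $t\downarrow0$,
\begin{equation}\label{eq:main}
L_tf(x)=-c_d\,p(x)\,\langle\nabla f(x),b(x)\rangle\,t^{-1/2}-c_{d+1}B_0(x)+O(\sqrt t),
\end{equation}
where
\[
b(x):=\int_S\Theta\,\frac{a(\Theta)^d}{L(\Theta)^{d+1}}\,d\sigma(\Theta),\qquad
B_0(x):=\int_S\Phi(\Theta)\,\frac{a(\Theta)^d}{L(\Theta)^{d+2}}\,d\sigma(\Theta).
\]
\end{theorem}

The three expansion theorems of \citet{Pal} are special cases. The first corollary below contains Theorem 1.6 of that paper, and the second contains Theorems 1.10 and 1.16.

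\begin{corollary}[\textbf{Regime A}]\label{cor:A}
Suppose that $g$ extends to a $\cC^2$ metric on $\tM$. Then the intrinsic graph Laplacian, and the extrinsic one for any $\cC^2$ isometric embedding of $(\tM,g)$, satisfy
\[
L_tf(x)=-\frac{\pi^{d/2}}2\Bigl(\langle\nabla_gf(x),\nabla_gp(x)\rangle_g+\tfrac12\,p(x)\,\Delta_gf(x)\Bigr)+O(\sqrt t).
\]
\end{corollary}

\begin{corollary}[\textbf{Regime B}]\label{cor:B}
Suppose that $g$ is locally angularly conformal to $\tg$. Put $a=e^{\Psi_1/2}$, and take gradients and Hessians with respect to $\tg$.
\begin{enumerate}
\item[(i)] There is a unique positive continuous $L$ with $d_g(x,\exp^{\tg}_x(r\Theta))^2=L(\Theta)^2r^2+O(r^4)$. The intrinsic graph Laplacian satisfies \eqref{eq:main} with this $L$.
\item[(ii)] For any $\cC^2$ isometric embedding of $(\tM,\tg)$, the extrinsic graph Laplacian satisfies \eqref{eq:main} with $L\equiv1$.
\end{enumerate}
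In both cases $\sqrt t\,L_tf(x)=O(1)$, and $|L_tf(x)|$ grows at the exact rate $t^{-1/2}$ if $p(x)\langle\nabla f(x),b(x)\rangle\ne0$.
\end{corollary}

\begin{remark}[\textbf{Comparison with the original statements}]
Theorem 1.10 of \citet{Pal} \emph{assumes} a distance expansion with error $O(r^{2+\delta})$. It gives $\sqrt t\,L_tf(x)=O(1)$ for $\delta>0$, and \eqref{eq:main} for $\delta\ge2$. By (i), the assumption always holds with $\delta=2$. Theorem 1.16 there is (ii) with the two main terms multiplied by $1+o(1)$.
\end{remark}

\begin{remark}[\textbf{The role of the Smith--Yang theorem}]\label{rmk:SY}
Theorem 1.6 of \citet{Pal} assumes the hypotheses of the removability theorem of \citet{SY}, and with them its conclusion: a neighborhood of $x$ in the metric completion has a compatible smooth structure, in which $g$ extends as a $\cC^{2,\alpha}$ metric. This conclusion is needed already to state the result, since it gives meaning to $\nabla_gf(x)$ and $\Delta_gf(x)$. We start from the same point, with $\tM=M\cup\{x\}$, and use only $\cC^2$ regularity. As in \citet{Pal}, removability itself is not reproved.
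\end{remark}

\begin{remark}[\textbf{What is simplified}]
\citet{Pal} gives a separate argument for each theorem. Regime A is reduced to earlier interior expansions, with the remainder taken from \citet{PT}. In Regime B the integral is cut off at a radius $t^\eta$, the exponential is expanded, and the resulting terms and Gaussian tails are estimated in turn. The extrinsic case also uses projection onto the tangent space, the distance and volume expansions of \citet{CL}, and a lemma comparing the angular variables of two charts. None of these steps or results is needed here. Theorem \ref{thm:main} follows from one comparison of lengths, the volume of a shell, and Fubini's theorem, all in a single chart.
\end{remark}

\begin{remark}[\textbf{Sources of the ideas}]
Computing a Laplace integral from the sublevel sets of its phase, squeezed between model sets, goes back at least to \citet{FS}. \citet[Section 2]{Kirwin} presents their method and derives general expansions with direction-dependent coefficients by inversion of series. Section \ref{sec:proof} is an instance of this method in which scaling suffices. For exactly homogeneous data it reduces to an identity of Lasserre; see \citet[Proposition 3.3]{Ievlev}. Laplacians defined by averages over balls are studied by \citet{MT}, and graph Laplacians with kernels of bounded variation on smooth manifolds by \citet{GNT}. The estimate \eqref{eq:chord} below is a form of the classical comparison of chord and arc \citep[Lemma 4.3]{BN}; \citet{Xu} shows that such an estimate suffices for convergence at smooth points. What we add is the comparison of $d_g$ with a cone distance at the singularity, and the resulting common proof.
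\end{remark}

For completeness we also give a short proof of the curvature dichotomy \citep[Theorem 1.9]{Pal}, which the expansions do not use. In Regime B, fix $0<\varepsilon<R$. Let $\kappa_\varepsilon(s)$ be the supremum of the absolute sectional curvatures $|K_g|$ over the annulus $s<r<\varepsilon$.

\begin{theorem}[\textbf{Curvature of locally angularly conformal metrics}]\label{thm:curv}
If $\Psi_1$ is constant, then $\kappa_\varepsilon$ is bounded. Otherwise there are $c,C>0$ with $cs^{-2}\le\kappa_\varepsilon(s)\le Cs^{-2}$ for small $s$. Hence the Smith--Yang condition $\int_0^\varepsilon s\,\kappa_\varepsilon(s)\,ds<\infty$ holds exactly when $\Psi_1$ is constant.
\end{theorem}

\subsection{Organization of this paper}
Section \ref{sec:balls} contains the whole proof of Theorem \ref{thm:main}. Section \ref{sec:regimes} deduces the two corollaries and proves Theorem \ref{thm:curv}. Section \ref{sec:example} works out an example in closed form.

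\section{Small balls around an isolated singularity}\label{sec:balls}

\subsection{Definitions and a lemma}

A \emph{curve from $x$ to $y$} is a locally Lipschitz map $\gamma:(0,1]\to M$ with $\gamma(1)=y$ and $\gamma(\tau)\to x$ as $\tau\downarrow0$. The distance $d_g(x,y)$ is the infimum of the $g$-lengths of such curves. It equals the distance $\lim_{z\to x}d_g(z,y)$ of the metric completion, because the radial segment from $x$ to $z$ has length $O(|z|)$.

\begin{definition}[\textbf{model distance and model ball}]
In Case I, let $\ell(v)$ be the infimum of the lengths of curves from $0$ to $v$ for the cone metric $g_0:=a(v)^2|dv|^2$ on $\R^d\setminus\{0\}$, and let $\ell(0):=0$. In Case II, let $\ell(v):=|v|$. In both cases put
\[
L:=\ell|_S,\qquad K:=\{v\in\R^d:\ell(v)<1\}.
\]
\end{definition}

The dilation $v\mapsto\lambda v$ multiplies all $g_0$-lengths by $\lambda$. So in both cases
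\[
\ell(\lambda v)=\lambda\,\ell(v),\qquad \{\ell<s\}=sK\qquad(\lambda,s>0).
\]
In Case I we have $(\min a)|v|\le\ell(v)\le(\max a)|v|$. Appending a segment to a curve gives $|\ell(v)-\ell(w)|\le(\max a)|v-w|$ for $w$ near $v\neq0$. Thus $L$ is positive and continuous, $K$ is bounded, and $L\equiv1$ if $a\equiv1$.

\begin{lemma}[\textbf{comparison with the model distance}]\label{lem:compare}
As $v\to0$, we have $\rho(v)=\ell(v)+O(|v|^3)$. Moreover, there is $A>0$ such that $\{\rho<s\}$ and $sK$ lie in the coordinate ball $B_{As}$ for all small $s$.
\end{lemma}

\begin{proof}
\emph{Case I.} Choose $r_0,A>0$ so that, on $0<|v|\le r_0$, the norms defined by $g$ and $g_0$ lie between $A^{-1}$ and $A$ times the Euclidean norm. If $As\le r_0$, a curve from $x$ of length less than $s$ in either metric cannot reach the sphere $|v|=As$. This proves the second claim.

The radial segment to $v$ has length at most $A|v|$ in both metrics. Hence, for small $v$, both infima $\rho(v)$ and $\ell(v)$ may be taken over the curves inside $B_{2A^2|v|}$. On that ball the ratio of the quadratic forms $g$ and $g_0$ is $1+O(|v|^2)$, uniformly. Therefore $\rho(v)=(1+O(|v|^2))\,\ell(v)$.

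\smallskip
\emph{Case II.} For $0\le\tau\le1$ let $w(\tau):=d\iota_{\tau v}(v)$. Its mean is $\bar w=\int_0^1w\,d\tau=\iota(v)-\iota(0)$. We have $|w(\tau)|^2=\tg_{\tau v}(v,v)=|v|^2+O(|v|^4)$. Since $d\iota$ is Lipschitz near $0$, we also have $w(\tau)-\bar w=O(|v|^2)$. Hence
\begin{equation}\label{eq:chord}
\rho(v)^2=|\bar w|^2=\int_0^1|w|^2\,d\tau-\int_0^1|w-\bar w|^2\,d\tau=|v|^2+O(|v|^4),
\end{equation}
which gives the first claim. In particular $\rho(v)\ge|v|/2$ on a neighborhood of $x$. Outside that neighborhood $\rho$ has a positive lower bound, because $\iota$ is a homeomorphism onto its image. So the second claim holds with $A=2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\begin{proof}
Lemma \ref{lem:compare} gives \eqref{eq:dist}. To prove \eqref{eq:main}, put
\[
h:=(f-f(x))\,p\in L^1(M,\vol_g),\qquad H(s):=\int_{\{\rho<s\}}h\,d\vol_g .
\]

\noindent\textbf{Step 1: the integral over a ball.}
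Let $P_1(v):=p(x)\langle\nabla f(x),v\rangle$ and $P_2:=\Phi$, so that $P_j$ is homogeneous of degree $j$. Since $d\vol_g=a^d(1+O(|v|^2))\,dv$, Taylor's formula for $f$ and $p$ gives
\begin{equation}\label{eq:density}
h\,d\vol_g=\bigl(P_1(v)+P_2(v)+O(|v|^3)\bigr)\,a(v)^d\,dv .
\end{equation}

Let $s$ be small, and suppose that $v$ lies in exactly one of the sets $\{\rho<s\}$ and $sK$. Then $s$ lies between $\rho(v)$ and $\ell(v)$. By Lemma \ref{lem:compare}, $|v|<As$, and so $|\ell(v)-s|<Cs^3$ for a fixed $C$. Thus $v$ belongs to the shell $(s+Cs^3)K\setminus(s-Cs^3)K$, whose Lebesgue measure is
\[
\bigl((s+Cs^3)^d-(s-Cs^3)^d\bigr)\,|K|=O(s^{d+2}).
\]
The density in \eqref{eq:density} is $O(s)$ on $B_{As}$. So replacing $\{\rho<s\}$ by $sK$ changes $H(s)$ by $O(s^{d+3})$. Integrating \eqref{eq:density} over $sK$ and scaling, we get
\begin{equation}\label{eq:H}
H(s)=m_1s^{d+1}+m_2s^{d+2}+O(s^{d+3}),\qquad m_j:=\int_KP_j\,a^d\,dv .
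\end{equation}
This holds for $s\le s_0$, say. Since $|H|\le\|h\|_{L^1}$, it then holds for \emph{all} $s>0$, with a larger constant in the remainder.

\smallskip
\noindent\textbf{Step 2: averaging over the radius.}
We have $e^{-\rho^2/t}=\int_0^\infty\mathbf 1_{\{\rho<\tau\sqrt t\}}\,2\tau e^{-\tau^2}d\tau$ and $\int_0^\infty\tau^n\,2\tau e^{-\tau^2}d\tau=n\,c_{n-1}$. By Fubini's theorem and \eqref{eq:H},
\begin{align*}
L_tf(x)&=-\frac1{t^{d/2+1}}\int_0^\infty H(\tau\sqrt t)\,2\tau e^{-\tau^2}\,d\tau\\
&=-c_d\,(d+1)\,m_1\,t^{-1/2}-c_{d+1}\,(d+2)\,m_2+O(\sqrt t).
\end{align*}
Finally $K=\{r\Theta:0\le r<1/L(\Theta)\}$, so polar coordinates give $(d+j)\,m_j=\int_SP_j\,a^dL^{-(d+j)}\,d\sigma$. This is $p(x)\langle\nabla f(x),b(x)\rangle$ for $j=1$, and $B_0(x)$ for $j=2$.
\end{proof}

\begin{remark}[\textbf{Interpretation of $b(x)$}]
The last computation shows that $b(x)=(d+1)\int_Kv\,a(v)^d\,dv$. When $p(x)\ne0$, some test function therefore produces blow-up if and only if the center of mass of $K$, for the volume of $g_0$, is not the origin.
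\end{remark}

\section{Removable singularities and locally angularly conformal metrics}\label{sec:regimes}

\subsection{Proof of Corollary \ref{cor:A}}

\begin{proof}
Take coordinates $y$ centered at $x$ with $g_{ij}(0)=\delta_{ij}$, and substitute $y^k=v^k-\frac12\Gamma^k_{ij}(0)v^iv^j$. In the smooth chart $v$, the Christoffel symbols vanish at $0$, and hence so do the first derivatives of $g_{ij}$. As $g$ is $\cC^2$, the chart is conical with $a\equiv1$. Coordinate gradients and Hessians at $x$ are the Riemannian ones.

Apply Theorem \ref{thm:main}. In both cases $L\equiv1$, so $b(x)=0$ by symmetry. The standard identity
\[
\int_S\Theta_i\Theta_j\,d\sigma=\frac{\sigma(S)}d\,\delta_{ij}=\frac{\pi^{d/2}}{2c_{d+1}}\,\delta_{ij}
\]
gives $c_{d+1}B_0(x)=\frac{\pi^{d/2}}2\bigl(\tfrac12p\,\Delta_gf+\langle\nabla_gp,\nabla_gf\rangle_g\bigr)(x)$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:B}}

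\begin{proof}
Normal coordinates of $\tg$ at $x$ form a conical chart with $a(v)=e^{\Psi_1(v/|v|)/2}$. In this chart the gradients and Hessians at $x$ are those of $\tg$. So (i) and (ii) are Cases I and II of Theorem \ref{thm:main}, the distance expansion being the square of \eqref{eq:dist}. Any positive $L$ for which that expansion holds, even with error $o(r^2)$, must equal $\lim_{r\downarrow0}\rho(r\Theta)/r$. This gives uniqueness, and identifies our $L$ with that of \citet{Pal} for every $\delta>0$. The last sentence of the corollary is read off from \eqref{eq:main}.
\end{proof}

When $L\equiv1$, the coefficients are $\langle\nabla f(x),b(x)\rangle=B_Mf(x)$ and $B_0(x)=p(x)A_Mf(x)+r(p,f)_M(x)$ in the notation of \citet[Theorem 1.16]{Pal}.

\subsection{Proof of Theorem \ref{thm:curv}}

Like \citet{Pal}, we start from the conformal change formula \citep[Theorem 7.30]{Lee}. If $g=e^{2u}\tg$ and $e_1,e_2$ is a $\tg$-orthonormal basis of a plane $\Pi$, then
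\begin{equation}\label{eq:conf}
e^{2u}K_g(\Pi)=K_{\tg}(\Pi)-\sum_{i=1}^2\bigl(\nabla^2u(e_i,e_i)-(e_iu)^2\bigr)-|\nabla u|^2,
\end{equation}
with derivatives and norms taken for $\tg$. We use homogeneity in place of Jacobi fields, and take the lower bound from the scalar curvature.

\begin{proof}
In normal coordinates, $u(v):=\frac12\Psi_1(v/|v|)$ is homogeneous of degree $0$. Its first and second partial derivatives are thus $O(r^{-1})$ and $O(r^{-2})$. Also $\tg_{ij}=\delta_{ij}+O(r^2)$, and the Christoffel symbols of $\tg$ are $O(r)$. So \eqref{eq:conf} gives $K_g=O(r^{-2})$, and $K_g=O(1)$ if $u$ is constant.

By the same bounds, using Euclidean derivatives and norms on the right of \eqref{eq:conf} costs only $O(1)$. Summing over ordered pairs from an orthonormal basis, we obtain
\[
e^{2u}\,\mathrm{Scal}_g(r\Theta)=-(d-1)\,r^{-2}Q(\Theta)+O(1),\qquad Q:=2\Delta_Su+(d-2)|\nabla_Su|^2 .
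\]
Integration by parts on $S$ gives
\[
\int_Se^{\frac d2u}\,Q\,d\sigma=-2\int_Se^{\frac d2u}\,|\nabla_Su|^2\,d\sigma .
\]
If $u$ is not constant, it follows that $Q(\Theta_0)\ne0$ for some $\Theta_0$. The scalar curvature is a sum of $d(d-1)$ sectional curvatures. For small $s$, one of those at the point $2s\Theta_0$ therefore has absolute value at least $cs^{-2}$, with $c>0$ independent of $s$.
\end{proof}

\section{An exact example on a punctured disk}\label{sec:example}

Radial segments need not minimize length, so $L$ may differ from $a$. In the following example both are explicit. Let $\tM$ be the Euclidean open unit disk in $\R^2$, let $x=0$, and fix $0<\beta<1$. In polar coordinates $(r,\theta)$, put
\[
\varphi(v):=|v|+\beta v_1,\qquad a^2:=|\nabla\varphi|^2=1+2\beta\cos\theta+\beta^2,\qquad g:=a^2|dv|^2 .
\]
Every curve from $0$ to $v$ has $g_0$-length $\int|\nabla\varphi|\,|\gamma'|\ge\varphi(v)$. Equality holds along the gradient line of $\varphi$ through $v$. Followed downhill, this line tends to $0$, because $|\nabla\varphi|\ge1-\beta$ and $\varphi\ge(1-\beta)|v|$. Hence in the intrinsic case $\ell=\varphi$ and $L=1+\beta\cos\theta$, and $K$ is bounded by an ellipse with a focus at the singularity.

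Take $f(v)=v_1$ and $p\equiv1$. Differentiate the elementary integrals
\[
\int_0^{2\pi}\frac{d\theta}L=\frac{2\pi}{(1-\beta^2)^{1/2}},\qquad
\int_0^{2\pi}\frac{d\theta}{L^2}=\frac{2\pi}{(1-\beta^2)^{3/2}}
\]
with respect to $\beta$, and use $a^2=2L-(1-\beta^2)$. This gives
\[
\langle\nabla f(0),b(0)\rangle=\int_0^{2\pi}\frac{a^2\cos\theta}{L^3}\,d\theta=\frac{-4\pi\beta+3\pi\beta}{(1-\beta^2)^{3/2}} .
\]
For the extrinsic operator of the inclusion $\tM\subset\R^2$, the corresponding value is $\int_0^{2\pi}a^2\cos\theta\,d\theta=2\pi\beta$. Since $c_2=\sqrt\pi/4$, Corollary \ref{cor:B} yields
\[
\lim_{t\downarrow0}\sqrt t\,L^{\mathrm{int}}_tf(0)=\frac{\pi^{3/2}\beta}{4(1-\beta^2)^{3/2}},\qquad
\lim_{t\downarrow0}\sqrt t\,L^{\mathrm{ext}}_tf(0)=-\frac{\pi^{3/2}\beta}2 .
\]
Both operators blow up at the rate $t^{-1/2}$, with opposite signs.

\begin{thebibliography}{99}

\bibitem[Belkin and Niyogi(2008)]{BN}
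M.~Belkin and P.~Niyogi. Towards a theoretical foundation for Laplacian-based manifold methods. \emph{J. Comput. System Sci.}, 74:1289--1308, 2008.

\bibitem[Belkin et~al.(2012)]{BQWZ}
M.~Belkin, Q.~Que, Y.~Wang, and X.~Zhou. Toward understanding complex spaces: graph Laplacians on manifolds with singularities and boundaries. In \emph{Proceedings of COLT}, 2012. arXiv:1211.6727.

\bibitem[Coifman and Lafon(2006)]{CL}
R.~R. Coifman and S.~Lafon. Diffusion maps. \emph{Appl. Comput. Harmon. Anal.}, 21:5--30, 2006.

\bibitem[Fulks and Sather(1961)]{FS}
W.~Fulks and J.~O. Sather. Asymptotics. II. Laplace's method for multiple integrals. \emph{Pacific J. Math.}, 11:185--192, 1961.

\bibitem[Gu\'erin et~al.(2022)]{GNT}
H.~Gu\'erin, D.-T. Nguyen, and V.-C. Tran. Strong uniform convergence of Laplacians of random geometric and directed kNN graphs on compact manifolds. arXiv:2212.10287, 2022.

\bibitem[Hein et~al.(2007)]{HAL}
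M.~Hein, J.-Y. Audibert, and U.~von Luxburg. Graph Laplacians and their convergence on random neighborhood graphs. \emph{J. Mach. Learn. Res.}, 8, 2007. arXiv:math/0608522.

\bibitem[Ievlev(2026)]{Ievlev}
P.~Ievlev. Laplace asymptotics near stratified minimum sets. arXiv:2608.02626, 2026.

\bibitem[Kirwin(2008)]{Kirwin}
W.~D. Kirwin. Higher asymptotics of Laplace's approximation. arXiv:0810.1700, 2008.

\bibitem[Lee(2018)]{Lee}
J.~M. Lee. \emph{Introduction to Riemannian Manifolds}. Springer, second edition, 2018.

\bibitem[Minne and Tewodrose(2019)]{MT}
A.~Minne and D.~Tewodrose. Asymptotic mean value Laplacian in metric measure spaces. arXiv:1912.00259, 2019.

\bibitem[Pal(2025)]{Pal}
S.~Pal. Asymptotics of the graph Laplacian near an isolated singularity. arXiv:2512.13314, 2025. Theorem numbers refer to the version dated July 2026.

\bibitem[Pal and Tewodrose(2025)]{PT}
S.~Pal and D.~Tewodrose. Manifolds with kinks and the asymptotic behavior of the graph Laplacian operator with Gaussian kernel. arXiv:2507.07751, 2025.

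\bibitem[Smith and Yang(1992)]{SY}
P.~D. Smith and D.~Yang. Removing point singularities of Riemannian manifolds. \emph{Trans. Amer. Math. Soc.}, 333:203--219, 1992.

\bibitem[Xu(2026)]{Xu}
L.~Xu. On the convergence of graph Laplacians with a symmetric divergence. arXiv:2607.05892, 2026.

\end{thebibliography}

\end{document}
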